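# Constraint qualifications and the number of objectives in convex vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Karush-Kuhn-Tucker conditions require a constraint qualification, but not at every feasible point. We determine where it is required, for continuous convex systems with compact solution set in $\mathbb{R}^n$ and $p\le n$ objectives which are linear up to a common convex term. For linear objectives, multipliers exist at almost every point of the weakly efficient frontier of almost every problem if and only if the extended Kuhn-Tucker constraint qualification holds almost everywhere for the curvature measure of order $p-1$ of the feasible set. These $n$ conditions are independent in a strong sense. Given any $I\subset\{1,\dots,n\}$, we construct a linear system such that, for every choice of $p\ge2$ linearly independent linear objectives, multipliers exist almost everywhere on the frontier if $p\in I$, and almost nowhere otherwise. The boundary of the feasible set can be of class $C^{1,\alpha}$ for all $\alpha<1$, whereas for $C^{1,1}$ boundaries the $n$ conditions form a chain.

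## 1 Introduction

This paper deals with the family of problems

$$P(C):\ \text{"min"}\ f(x)=\left(c_1^\top x+h(x),\dots,c_p^\top x+h(x)\right)\quad\text{s.t. } g_t(x)\le0,\ t\in T. \tag{1}$$

Here $x\in\mathbb{R}^n$, $n\ge2$, $1\le p\le n$, and the parameter $C\in\mathbb{R}^{p\times n}$ has rows $c_1^\top,\dots,c_p^\top$. The convex function $h:\mathbb{R}^n\to\mathbb{R}$ and the system $\sigma=\{g_t(x)\le0,\ t\in T\}$ are fixed. As in [6], $T$ is a compact Hausdorff space, each $g_t$ is convex, and $g_t(x)$ is jointly continuous in $(t,x)$. We also require the *feasible set* $X$ to be non-empty and compact.

Two choices of $h$ are of special interest. For $h=0$ we get the vector semi-infinite optimization (SIO) problems with linear objectives. For $h=\varepsilon\|\cdot\|$ we get their *robust counterparts* when each cost vector is only known up to a ball of radius $\varepsilon$ ([6, Example 30]).

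A point $x\in X$ is *weakly efficient* when no feasible point is strictly better in all the objectives. We write $X_{wE}$ for the set of these points and $X_{pE}$ for the set of properly efficient points in Geoffrion's sense. The *active cone* at $x\in X$ is

$$A(x):=\operatorname{cone}\Big(\bigcup\{\partial g_t(x): t\in T,\ g_t(x)=0\}\Big),$$

a subset of the normal cone $N(x)$ to $X$ at $x$. Let $\Delta_p$ be the unit simplex of $\mathbb{R}^p$. The Karush-Kuhn-Tucker (KKT) condition holds at $x$ if some $\lambda\in\Delta_p$, called a *KKT weight*, satisfies

$$-C^\top\lambda\in\partial h(x)+A(x). \tag{KKT}$$

We compare the *frontier* of $P(C)$ with the part of it where (KKT) fails:

$$Y(C):=f(X_{wE}),\qquad Y_0(C):=f\left(\{x\in X_{wE}:\text{(KKT) fails at }x\}\right).$$

Both sets lie in a convex hypersurface of $\mathbb{R}^p$, so we measure them with the Hausdorff measure $\mathcal H^{p-1}$. For $p=1$, null means empty.

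Our starting point is the work of Goberna, Guerra-Vazquez and Todorov [6], which extends [5] from linear to convex vector SIO. By Theorems 27 and 29 of [6], a weakly efficient point $x$ satisfies (KKT) under either of two assumptions. One is the locally Farkas-Minkowski constraint qualification (LFMCQ), $A(x)=N(x)$. The other is the extended Kuhn-Tucker constraint qualification (EKTCQ) together with the closedness of $A(x)$. Goberna and Kanzi [7] dropped the continuity of the system and replaced EKTCQ by a weaker condition involving the objectives, keeping the closedness.

Weakest constraint qualifications (CQs) are known for smooth scalar problems [8], for convex infinite systems [12], and for smooth vector problems ([9], [15]). All of them refer to one given point and to all the objectives for which it is optimal. They do not tell at which points a CQ is needed in order to recover the frontier. In the scalar case, the generic nondegeneracy theorem of Drusvyatskiy and Lewis [2], based on a result of Larman [11], readily gives multipliers for almost every cost vector if EKTCQ holds at all feasible points.

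We first find the exact assumption for such conclusions. Theorem 8 states that $\mathcal H^{p-1}(Y_0(C))=0$ for almost every $C$ if and only if EKTCQ holds outside a null set of an explicit measure. For $h=0$ this is Federer's curvature measure of order $p-1$ of $X$. Unlike the results of [6] and [7], the theorem is restricted to objectives as in (1) and says nothing about a prescribed point.

Since weak efficiency can be scalarized, one might expect this assumption not to depend on $p$, or at least to be monotone in $p$. Our main result, Theorem 13, shows that for $h=0$ any dependence on $p$ is possible. For instance, there is a continuous linear system on $T=[0,1]$ such that, for *every* $C$ of rank $p\ge2$, (KKT) holds almost everywhere on the frontier if $p$ is prime, and fails almost everywhere otherwise. For another system, and again for every such $C$, almost all the weighted sums of the objectives have multipliers while almost no point of the frontier has them.

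The feasible sets come from Baire category and approximation by polytopes, in the tradition of Klee [10] and of Zamfirescu [17], who proved that the curvature of a typical convex surface vanishes almost everywhere. The new geometric step is to separate the area measures of the projections of different dimensions, for all the subspaces at once.

Section 2 gathers the tools from convex analysis. Section 3 defines one CQ for each number of objectives and relates these CQs for $C^{1,1}$ feasible sets and for robust problems. Section 4 proves that they are necessary and sufficient. Section 5 contains the construction, with sharp bounds for the dimension of the set of points where a CQ is needed.

## 2 Preliminaries

We denote by $\mathbb B$ and $\mathbb S$ the closed unit ball and the unit sphere of $\mathbb{R}^n$, and by $\operatorname{cl}$, $\operatorname{bd}$, $\operatorname{ri}$ and $\operatorname{gph}$ the closure, boundary, relative interior and graph. The convex conical hull $\operatorname{cone}Z$ always contains $0_n$. The indicator, distance and support functions of $X$ are $\iota_X$, $d_X$ and $s_X$. The $k$-th elementary symmetric function of the eigenvalues of a symmetric matrix $M$ is $e_k(M)$, with $e_0=1$. Put

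$$F:=h+\iota_X,\qquad \theta:=h+d_X,\qquad \Gamma(x):=\partial h(x)+A(x)\quad(x\in X).$$

For $x\in X$ one has $\partial F(x)=\partial h(x)+N(x)$ and $\partial\theta(x)=\partial h(x)+(N(x)\cap\mathbb B)$. Given $\lambda\in\Delta_p$, the point $x$ minimizes $\lambda^\top f$ on $X$ if and only if

$$-C^\top\lambda\in\partial F(x). \tag{2}$$

Moreover, $x\in X_{wE}$ if and only if (2) holds for some $\lambda\in\Delta_p$, and $x\in X_{pE}$ if and only if it holds for some $\lambda\in\Delta_p$ with positive components ([6, Theorem 25]).

Let $\varphi:=\max_{t\in T}g_t$. EKTCQ holds at $x\in X$ when $\{d:\varphi'(x;d)\le0\}$ is contained in the attainable cone of $X$ at $x$, which equals the tangent cone ([6, Lemma 3 and Definition 13]).

**Lemma 1** *(i) For $x\in X$, EKTCQ is equivalent to $\operatorname{cl}A(x)=N(x)$, and also to $\operatorname{cl}\Gamma(x)=\partial F(x)$.*

*(ii) The set $\operatorname{gph}\Gamma$ is a countable union of compact sets.*

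**Proof:** (i) At interior points the three conditions hold. At a boundary point, $\{d:\varphi'(x;d)\le0\}$ is the negative polar of $A(x)$ ([6, Lemma 5]), and the tangent cone is that of $N(x)$. The first equivalence follows by taking polars. As $\partial h(x)$ is compact, $\operatorname{cl}\Gamma(x)=\partial h(x)+\operatorname{cl}A(x)$. The second equivalence follows by comparing recession cones.

(ii) The triples $(t,x,\xi)\in T\times X\times\mathbb{R}^n$ with $g_t(x)=0$ and $\xi\in\partial g_t(x)$ form a closed set. It is compact, because the boundedness of $g$ on $T\times(X+\mathbb B)$ bounds $\xi$. Let $H$ be the union of $X\times\{0_n\}$ and the projection of this set on $(x,\xi)$. By Carathéodory's theorem, $\operatorname{gph}\Gamma$ is the union over $m\in\mathbb N$ of the compact sets

$$\Big\{\Big(x,\,v+\sum_{i=1}^n\mu_i\xi_i\Big): v\in\partial h(x),\ (x,\xi_i)\in H,\ 0\le\mu_i\le m\Big\}.\qquad\square$$

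Next we recall the Hessian measures ([1], [16]) in the form we need. Let $\psi$ be a proper lower semicontinuous convex function on $\mathbb{R}^n$, and let $x(z):=\operatorname{prox}_\psi(z)$. The map $z\mapsto(x(z),z-x(z))$ is a homeomorphism of $\mathbb{R}^n$ onto $\operatorname{gph}\partial\psi$, and $x(\cdot)$ is the $1$-Lipschitz gradient of a convex function [13]. So, for almost every $z$, the derivative $Dx(z)$ exists and is symmetric, with eigenvalues $\alpha_1,\dots,\alpha_n\in[0,1]$.

For a Borel set $\eta\subset\operatorname{gph}\partial\psi$, let $\widehat\eta:=\{x+v:(x,v)\in\eta\}$. For $j=0,\dots,n$, define

$$w_j(z):=\sum_{|J|=j}\ \prod_{i\in J}\alpha_i\prod_{i\notin J}(1-\alpha_i),\qquad \Theta_j(\psi,\eta):=\int_{\widehat\eta}w_j(z)\,dz, \tag{3}$$

where $J$ ranges over subsets of $\{1,\dots,n\}$. For $\rho>0$ the Lipschitz map $z\mapsto x(z)+\rho(z-x(z))$ is injective, since $\partial\psi$ is monotone. The area formula [3] gives

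$$\operatorname{vol}\{x+\rho v:(x,v)\in\eta\}=\sum_{j=0}^n\rho^{n-j}\,\Theta_j(\psi,\eta). \tag{4}$$

For a Borel set $\beta\subset\mathbb{R}^n$ we write

$$\Phi_j(\psi,\beta):=\Theta_j\left(\psi,(\beta\times\mathbb{R}^n)\cap\operatorname{gph}\partial\psi\right).$$

When $\psi=d_X$ and $\beta\subset X$, (4) is the local Steiner formula. Hence

$$\kappa_j(\beta):=\Phi_j(d_X,\beta),\qquad \beta\subset X,\quad j=0,\dots,n-1,$$

is, up to a positive factor, the *curvature measure of order $j$* of $X$ ([4], [14, Section 4.2]). If $X$ has interior points, $\kappa_{n-1}$ is the surface area and $\kappa_0$ is proportional to the area of the spherical image.

The following properties are known. We include short proofs.

**Lemma 2** *(i) If $\eta\subset\operatorname{gph}\partial\psi\cap\operatorname{gph}\partial\chi$, then $\Theta_j(\psi,\eta)=\Theta_j(\chi,\eta)$.*

*(ii) $\Phi_j(\tau\psi,\cdot)=\tau^{n-j}\Phi_j(\psi,\cdot)$ for $\tau>0$.*

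*(iii) On any open set where $\psi$ is of class $C^2$, $\Phi_j(\psi,\cdot)$ has density $e_{n-j}(\nabla^2\psi)$.*

*(iv) If finite convex functions $\psi_k$ converge locally uniformly to $\psi$, then $\int\zeta\,d\Phi_j(\psi_k,\cdot)\to\int\zeta\,d\Phi_j(\psi,\cdot)$ for every continuous $\zeta$ with compact support.*

*(v) If $\psi$ and $\chi$ are finite convex functions, then $\Phi_j(\psi+\chi,\cdot)\ge\Phi_j(\psi,\cdot)$.*

**Proof:** For (i)-(iii), compare coefficients in (4) for bounded sets and use countable additivity.

(iv) By (4),
$$\sum_j\rho^{n-j}\int\zeta\,d\Phi_j(\psi_k,\cdot)=\int\zeta(\operatorname{prox}_{\rho\psi_k}(y))\,dy .$$
The integrands on the right converge pointwise. They vanish outside a fixed bounded set, as the subgradients of the $\psi_k$ are uniformly bounded on the support of $\zeta$. So these polynomials converge for each $\rho>0$, and so do their coefficients.

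(v) For smooth functions this follows from (iii), since $e_{n-j}$ is monotone on the positive semidefinite matrices. In general, mollify and apply (iv). $\square$

**Lemma 3** *For almost every $z\in\mathbb{R}^n$, one has $z-x(z)\in\operatorname{ri}\partial\psi(x(z))$.*

**Proof:** The main theorem of [2] states that, if $\chi$ is a proper convex function, then for almost every $z$ any minimizer $x$ of $\chi-z^\top(\cdot)$ satisfies $z\in\operatorname{ri}\partial\chi(x)$. Take $\chi=\psi+\frac12\|\cdot\|^2$. $\square$

## 3 Constraint qualifications

We associate two sets with $\sigma$:

$$E:=\{x\in X:\text{EKTCQ fails at }x\}\subset\operatorname{bd}X,\qquad \eta_\sigma:=\operatorname{gph}\partial F\setminus\operatorname{gph}\Gamma.$$

By Lemma 1(i), $E$ is the union, over $a\in\mathbb Q^n$ and rational $r>0$, of the sets

$$\beta(a,r):=\{x\in X:\ \partial F(x)\cap(a+r\mathbb B)\ne\emptyset,\ \ \Gamma(x)\cap(a+2r\mathbb B)=\emptyset\}. \tag{5}$$

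By Lemma 1(ii), these sets are Borel, and so are $E$ and $\eta_\sigma$.

**Definition 4** *The system $\sigma$ satisfies* EKTCQ$_p$ *relative to $h$ if $\Phi_{p-1}(h+d_X,E)=0$. If $h$ is not mentioned we take $h=0$, so that* EKTCQ$_p$ *means $\kappa_{p-1}(E)=0$.*

No closedness of the active cones is involved in this definition.

**Example 5** Let $n=2$ and
$$g_t(x)=\cos^2t\,\left(x_1\cos t+x_2\sin t-|\cos t|-1\right),\qquad t\in[0,2\pi].$$
Then $X=([-1,1]\times\{0\})+\mathbb B$ and $E=[-1,1]\times\{-1,1\}$. For $\psi=d_X$, the area in (4) over $E$ is $4\rho$. Thus $\kappa_0(E)=0$ and $\kappa_1(E)=4$, so that EKTCQ$_1$ holds and EKTCQ$_2$ fails.

The set $\eta_\sigma$ may occupy only a small part of each subdifferential over $E$. The next result shows that this part is nevertheless charged whenever $E$ is.

**Proposition 6** EKTCQ$_p$ *holds relative to $h$ if and only if $\Theta_{p-1}(F,\eta_\sigma)=0$.*

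**Proof:** Put $j=p-1$, and assume that $\Phi_j(\theta,E)=0$. For $m\in\mathbb N$ we have $m\theta=(h+md_X)+(m-1)h$. By Lemma 2(ii) and (v),

$$\Phi_j(h+md_X,E)\le m^{n-j}\Phi_j(\theta,E)=0.$$

For $x\in X$, the sets $\partial(h+md_X)(x)=\partial h(x)+(N(x)\cap m\mathbb B)$ increase to $\partial F(x)$. Hence $\Phi_j(F,E)=0$ by Lemma 2(i), and the part of $\eta_\sigma$ over $E$ is null. If $x\in X\setminus E$, the convexity of $\Gamma(x)$ gives

$$\operatorname{ri}\partial F(x)=\operatorname{ri}\operatorname{cl}\Gamma(x)\subset\Gamma(x).$$

So the rest of $\eta_\sigma$ is null by Lemma 3 and (3).

Now assume that $\Phi_j(\theta,E)>0$. Then $\Phi_j(\theta,\beta)>0$ for some $\beta=\beta(a,r)$ as in (5). Since $X$ is compact, the conjugate $F^*$ is finite. Consider the finite convex function

$$\psi(x):=\max_{v\in a+r\mathbb B}\left\{v^\top x-F^*(v)\right\},$$

whose subdifferential at $x$ is the set of maximizers. We have $v^\top x-F^*(v)\le F(x)$, with equality exactly for $v\in\partial F(x)$. Therefore

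$$\partial\psi(x)=\partial F(x)\cap(a+r\mathbb B)\quad\text{for all }x\in\beta.$$

Take $R$ such that $\partial\theta(x)\subset a+R\mathbb B$ for all $x\in X$, take $\tau\in\,]0,1[$ with $\tau R\le r$, and let $\chi:=\tau\theta+(1-\tau)\psi$. For $x\in\beta$, the convex set $\partial F(x)$ contains both $\partial\theta(x)$ and $\partial\psi(x)$. Thus

$$\partial\chi(x)=\tau\partial\theta(x)+(1-\tau)\partial\psi(x)\subset\partial F(x)\cap(a+2r\mathbb B)\subset\partial F(x)\setminus\Gamma(x).$$

So the graph of $\partial\chi$ over $\beta$ lies in $\eta_\sigma$. By Lemma 2(i), (v) and (ii),

$$\Theta_j(F,\eta_\sigma)\ge\Phi_j(\chi,\beta)\ge\tau^{n-j}\Phi_j(\theta,\beta)>0.\qquad\square$$

There are two situations in which the CQs of different orders are linked.

**Proposition 7** *(i) If $X$ has interior points and its boundary is of class $C^{1,1}$, then* EKTCQ$_{p+1}$ *implies* EKTCQ$_p$ *for $p=1,\dots,n-1$.*

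*(ii) Let $0_n\notin\operatorname{bd}X$, $\varepsilon>0$ and $2\le p\le n$. Then* EKTCQ$_p$ *holds relative to $\varepsilon\|\cdot\|$ if and only if* EKTCQ$_q$ *holds for all $q=p,\dots,n$.*

**Proof:** (i) The outer unit normal $\nu$ is Lipschitz on $\operatorname{bd}X$. Its tangential derivative $D\nu$ exists and is symmetric positive semidefinite $\mathcal H^{n-1}$-almost everywhere. The area formula for $(x,s)\mapsto x+s\nu(x)$ gives

$$\kappa_j(E)=\frac1{n-j}\int_Ee_{n-1-j}(D\nu)\,d\mathcal H^{n-1}.$$

For positive semidefinite matrices, $e_{n-p}>0$ implies $e_{n-p-1}>0$. Hence $\kappa_{p-1}(E)>0$ implies $\kappa_p(E)>0$.

(ii) Let $h=\varepsilon\|\cdot\|$ and $k=n-p+1\le n-1$. Let $\Omega$ be a bounded open neighborhood of $\operatorname{bd}X$ with $0_n\notin\operatorname{cl}\Omega$. We write $\asymp$ for inequalities in both directions with positive constants depending only on $n$, $\varepsilon$ and $\Omega$.

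If $M$ has eigenvalues $s_1\ge\dots\ge s_n\ge0$, then $e_i(M)\asymp s_1\cdots s_i$. The eigenvalues of $\nabla^2h(x)$ are $0$ and $\varepsilon/\|x\|$, the latter with multiplicity $n-1$. So, for $i\le n-1$, the $i$-th largest eigenvalue of $M+\nabla^2h(x)$ lies between $\max\{s_i,\varepsilon/\|x\|\}$ and $s_i+\varepsilon/\|x\|$. It follows that

$$e_k\left(M+\nabla^2h(x)\right)\asymp\prod_{i=1}^k(1+s_i)\asymp\sum_{i=0}^ke_i(M),\qquad x\in\Omega.$$

Apply this to the Hessians of mollifications of $d_X$. By Lemma 2(iii) and (iv),

$$\Phi_{p-1}(h+d_X,\cdot)\asymp\sum_{j=p-1}^n\Phi_j(d_X,\cdot)\quad\text{on }\Omega.$$

Finally, $\Phi_n(d_X,\cdot)$ is the Lebesgue measure, which vanishes on $E\subset\operatorname{bd}X$. $\square$

## 4 KKT conditions

The passage from $\Theta_{p-1}$ to the frontier is a variant, for functions, of the projection formulas of integral geometry ([14, Section 4.4]). We obtain it from the area formula.

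**Theorem 8** *For the problems (1), with $X$ compact and $1\le p\le n$, the following statements are equivalent:*

*(i) $\sigma$ satisfies* EKTCQ$_p$ *relative to $h$.*

*(ii) $\mathcal H^{p-1}(Y_0(C))=0$ for almost every $C\in\mathbb{R}^{p\times n}$.*

*In that case, for almost every $C$, each $x\in X_{pE}$ whose value $f(x)$ lies outside an $\mathcal H^{p-1}$-null set has a KKT weight with positive components.*

**Proof:** Put $j=p-1$. When $j=0$, the space $\mathbb{R}^0$ is a point of measure one. Let

$$Y_1(C):=\{f(x):(x,-C^\top\lambda)\in\eta_\sigma\text{ for some }\lambda\in\Delta_p\}.$$

By (2), $Y_0(C)\subset Y_1(C)\subset Y(C)$. Let $y\in Y_1(C)\setminus Y_0(C)$, with $x$ and $\lambda$ as in the definition of $Y_1(C)$. Then $x$ has a KKT weight $\lambda'\ne\lambda$. So $-\lambda$ and $-\lambda'$ are non-proportional normals to the closed convex set $f(X)+\mathbb{R}^p_+$ at $y$. The singular boundary points of a closed convex set with interior points in $\mathbb{R}^p$ form an $\mathcal H^{p-1}$-null set ([14, Section 2.2]). Hence $Y_0(C)$ is null if and only if $Y_1(C)$ is.

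Let $\pi(y):=(y_1-y_p,\dots,y_j-y_p)$. If $y,y'\in Y(C)$, then $y-y'$ has a non-negative and a non-positive component. Thus $\|y-y'\|_\infty\le2\|\pi(y)-\pi(y')\|_\infty$, and $\pi$ is bi-Lipschitz on $Y(C)$. So $Y_1(C)$ is null if and only if $\pi(Y_1(C))$ has Lebesgue measure zero in $\mathbb{R}^j$.

We identify $C$ linearly with the pair $(Q,c)$, where $c=c_p$ and $Q\in\mathbb{R}^{j\times n}$ has rows $(c_i-c_p)^\top$. Then $\pi(f(x))=Qx$ and $C^\top\lambda=c+Q^\top\mu$, where $\mu=(\lambda_1,\dots,\lambda_j)$ ranges over a full-dimensional simplex $D\subset\mathbb{R}^j$. With $x(z)=\operatorname{prox}_F(z)$, define

$$\Psi(Q,z,\mu):=\left(Q,\ x(z)-z-Q^\top\mu,\ Qx(z)\right).$$

This is a locally Lipschitz map of $\mathbb{R}^{j\times n}\times\mathbb{R}^n\times\mathbb{R}^j$ into itself. It sends the Borel set $U:=\mathbb{R}^{j\times n}\times\widehat{\eta_\sigma}\times D$ onto

$$\Psi(U)=\{(Q,c,b): b\in\pi(Y_1(C))\},$$

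which is therefore Lebesgue measurable. By Fubini's theorem, (ii) holds if and only if $\Psi(U)$ is null. By the area formula, this means that $\det D\Psi=0$ almost everywhere on $U$.

Write $M=Dx(z)=O\operatorname{diag}(\alpha_1,\dots,\alpha_n)O^\top$ with $O$ orthogonal. Let $(QO)_J$ be formed by the columns of $QO$ with indices in $J$. Then

$$|\det D\Psi|=\left|\det\begin{pmatrix}M-\mathrm{Id}&-Q^\top\\QM&0\end{pmatrix}\right|=\sum_{|J|=j}\left(\det(QO)_J\right)^2\prod_{i\in J}\alpha_i\prod_{i\notin J}(1-\alpha_i). \tag{6}$$

Indeed, if all $\alpha_i<1$, the middle term equals
$$\det(\mathrm{Id}-M)\det\left(QM(\mathrm{Id}-M)^{-1}Q^\top\right),$$
and the Cauchy-Binet formula applies. The general case follows by continuity in the $\alpha_i$.

Compare (6) with (3). If $w_j(z)=0$, then (6) vanishes for all $Q$. If $w_j(z)>0$, then (6) is a non-zero polynomial in $Q$, so it is positive for almost all $Q$. Consequently (ii) holds if and only if $w_j=0$ almost everywhere on $\widehat{\eta_\sigma}$, that is, $\Theta_j(F,\eta_\sigma)=0$. By Proposition 6, this is (i).

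For the last assertion, observe that if $f(x)\notin Y_1(C)$, then every $\lambda\in\Delta_p$ satisfying (2) is a KKT weight. $\square$

## 5 Independence of the constraint qualifications

From now on $h=0$, except in Example 15. We begin by showing that the active normals of a system can be prescribed, using the familiar device of damping the constraints near one index.

**Lemma 9** *Let $X$ be a non-empty compact convex set and let $Z\subset\mathbb S$ be a countable union of compact sets. There is a linear system with continuous coefficients on $T=[0,1]$ and solution set $X$ such that $A(x)=\operatorname{cone}(Z\cap N(x))$ for all $x\in X$.*

**Proof:** Write $Z=\bigcup_{k\ge1}Z^k$ with $Z^k$ compact. Repeating a closed space-filling curve, we get a continuous $u:\,]0,1]\to\mathbb S$ which maps each $T_k:=[2^{-k},2^{1-k}]$ onto $\mathbb S$. The set
$$T_0:=\{0\}\cup\bigcup_{k\ge1}\{t\in T_k:u(t)\in Z^k\}$$
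is closed. Define $g_0:=0$ and

$$g_t(x):=t\left(u(t)^\top x-s_X(u(t))-\operatorname{dist}(t,T_0)\right),\qquad 0<t\le1.$$

The coefficients are continuous on $[0,1]$, and every point of $X$ is a solution. If $x\notin X$, then $\gamma:=v^\top x-s_X(v)>0$ for some $v\in\mathbb S$. Choose $0<t<\gamma$ with $u(t)=v$. Since $\operatorname{dist}(t,T_0)\le t$, we get $g_t(x)>0$. Finally, an index $t>0$ is active at $x\in X$ if and only if $t\in T_0$ and $u(t)\in N(x)$, while $u(T_0\setminus\{0\})=Z$. $\square$

These systems violate the Slater condition, as does any system for which (KKT) can fail at a weakly efficient point ([6, Lemma 8 and Theorem 27]).

It remains to find a set $X$ whose frontiers of different dimensions use essentially disjoint sets of normals. Let $\mathcal K$ be the space of *convex bodies* (compact convex sets with interior points) in $\mathbb{R}^n$, with the Hausdorff metric. It is locally compact, so its closed subsets are Baire spaces. A property is *typical* if it holds on a dense $G_\delta$ subset of $\mathcal K$. A typical body is smooth and strictly convex ([10], [14, Section 2.7]).

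For $K\in\mathcal K$ and $u\in\mathbb S$, let $K[u]$ be the face of $K$ exposed by $u$. For $V\subset\mathbb S$, let $K[V]:=\bigcup_{u\in V}K[u]$. Orthogonal projection on a subspace $L$ is written $\cdot\,|L$. Let $\mathcal G_p$ be the compact Grassmannian of subspaces of dimension $\max\{p,2\}$. For $L\in\mathcal G_p$ and a Borel set $V\subset\mathbb S$, put

$$\mu_p(K,L,V):=\begin{cases}\mathcal H^1(V\cap L),&p=1,\\ \mathcal H^{p-1}\left(K[V\cap L]\,|\,L\right),&2\le p\le n,\end{cases}\qquad m_p(K,V):=\sup_{L\in\mathcal G_p}\mu_p(K,L,V).$$

For $p\ge2$, $\mu_p(K,L,\cdot)$ is the surface area measure of $K|L$ in $L$. We use three standard facts ([14, Chapters 4 and 5]).

(a) The measure $\mu_p(K,L,\cdot)$ is weakly continuous in $(K,L)$. Hence, for closed $V$, the functions $\mu_p(\cdot,\cdot,V)$ and $m_p(\cdot,V)$ are upper semicontinuous.

(b) By the Steiner formula for area measures, $\mu_p(K+\tau\mathbb B,L,\cdot)-\mu_p(K,L,\cdot)$ is a non-negative measure. Its mass tends to $0$ with $\tau$, uniformly in $L$ and in the bodies $K$ contained in a fixed ball.

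(c) Surface area is monotone on convex bodies. Hence the part of a convex surface lying in a ball has area at most that of the boundary of the ball.

**Definition 10** *A body $K\in\mathcal K$ is $\delta$-separated if there are open sets $O_1,\dots,O_n\subset\mathbb S$ with pairwise disjoint closures such that*
$$m_p(K,\mathbb S\setminus O_p)<\delta,\qquad p=1,\dots,n.$$
*It is finely $\delta$-separated if, in addition, each $K[\operatorname{cl}O_p]$ is covered by finitely many open balls whose radii satisfy $\sum_ir_i^{\,p-1+\delta}<\delta$.*

Both properties define open subsets of $\mathcal K$, by (a) and the upper semicontinuity of $K\mapsto K[\operatorname{cl}O_p]$.

**Lemma 11** *Let $M\in\mathcal K$ be smooth and strictly convex, and let $\delta>0$. Every neighborhood of $M$ contains a finely $\delta$-separated polytope.*

**Proof:** Let $\gamma>0$, to be fixed later. In any body close enough to $M$, all the exposed faces have diameter at most $\gamma$, and any two unit normals at the same point are within distance $\gamma$. Otherwise a limit argument would produce a segment or a singular point in $\operatorname{bd}M$. Choose, in the given neighborhood, a polytope

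$$\Pi=\{x:a_i^\top x\le b_i,\ i=1,\dots,m\}$$

this close to $M$. After a small perturbation, we can assume that the numbers $b_i$ and the coordinates of the $a_i$ are algebraically independent over $\mathbb Q$.

Then any $n$ of the $a_i$ are linearly independent, and no $n+1$ constraints are active at one point. For $u\in\mathbb S$, let $J(u)$ be the set of indices active on the whole of $\Pi[u]$. We have $\dim\Pi[u]=n-|J(u)|$ and $u\in\operatorname{cone}\{a_i:i\in J(u)\}$. The sets

$$\Sigma_l:=\{u\in\mathbb S:|J(u)|\le l\}$$

are closed, being finite unions of normal cones intersected with $\mathbb S$. They satisfy $\emptyset=\Sigma_0\subset\dots\subset\Sigma_n=\mathbb S$.

Every measure $\mu_p(\Pi,L,\cdot)$ is concentrated on $\Sigma_{n-p+1}$. This is trivial for $p=1$. For $p\ge2$ it holds because a facet normal $u$ of $\Pi|L$ satisfies $\dim\Pi[u]\ge p-1$. We claim that, if $\gamma$ is small enough in terms of $n$ and $\delta$, then

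$$m_p(\Pi,\Sigma_{n-p})<\delta,\qquad p=1,\dots,n. \tag{7}$$

Fix $p$ and $L\in\mathcal G_p$. If $p\ge2$, call every $u\in L\cap\Sigma_{n-p}$ *exceptional*. If $p=1$, call $u\in L\cap\Sigma_{n-1}$ exceptional when $L\subset\operatorname{span}\{a_i:i\in J(u)\}$. In this second case only finitely many points of $L\cap\Sigma_{n-1}$ are not exceptional, as they lie on finitely many lines through the origin.

Fix a basis of $L$. Its coordinates generate a field $\mathbb F$ of transcendence degree at most $n^2$ over $\mathbb Q$. For exceptional $u$, consider the matrix whose columns are this basis and the $a_i$, $i\in J(u)$. It does not have full rank:

- If $p\ge2$, it has at most $n$ columns, and they are dependent because $u\in L\cap\operatorname{span}\{a_i:i\in J(u)\}$.
- If $p=1$, it has $|J(u)|+2$ columns and rank $|J(u)|<n$.

It would have full rank for a suitable choice of vectors in place of the $a_i$. So one of its maximal minors is a non-trivial algebraic relation over $\mathbb F$ among the coordinates of the $a_i$, $i\in J(u)$.

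Suppose that $u_1,\dots,u_s$ are exceptional and that $J(u_1),\dots,J(u_s)$ are pairwise disjoint. Let $d$ be the total number of coordinates of the corresponding vectors $a_i$. Adjoining these coordinates to $\mathbb F$, one set $J(u_l)$ at a time, gives a field of transcendence degree at most $n^2+d-s$ over $\mathbb Q$. That degree is at least $d$, so $s\le n^2$. The union of a maximal disjoint family is therefore a set $R$ of at most $n^3$ indices which meets $J(u)$ for every exceptional $u$.

If $p\ge2$, it follows that $\Pi[L\cap\Sigma_{n-p}]$ lies in the union of the faces $\Pi\cap\{x:a_i^\top x=b_i\}$, $i\in R$. Its projection is thus a part of the relative boundary of $\Pi|L$ covered by $n^3$ balls of radius $\gamma$. If $p=1$, each exceptional $u$ is within distance $\gamma$ of some $a_i/\|a_i\|$, $i\in R$. In both cases (c) bounds $\mu_p(\Pi,L,\Sigma_{n-p})$, for $\gamma\le1$, by $\gamma$ times a constant depending only on $n$. This proves (7).

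For $\rho>0$, let $W_p(\rho)$ be the closed $\rho$-neighborhood of $\Sigma_{n-p}$ in $\mathbb S$, with $W_n(\rho)=\emptyset$. By (a) and (7), the sets $\{L\in\mathcal G_p:\mu_p(\Pi,L,W_p(\rho))\ge\delta\}$ are compact and decrease to the empty set as $\rho\downarrow0$. So they are empty for some $\rho$. By upper semicontinuity, $m_p(\Pi,W_p(\rho))<\delta$ for all $p$. The sets

$$D_p:=\{u\in\Sigma_{n-p+1}:\operatorname{dist}(u,\Sigma_{n-p})\ge\rho\},\qquad p=1,\dots,n,$$

where $D_n=\Sigma_1$, are compact and pairwise disjoint. Choose open sets $O_p\supset D_p$ with pairwise disjoint closures and with $\operatorname{cl}O_p\cap\Sigma_{n-p}=\emptyset$. Since $\Sigma_{n-p+1}\setminus O_p\subset W_p(\rho)$, we get $m_p(\Pi,\mathbb S\setminus O_p)<\delta$. Finally, $\Pi[\operatorname{cl}O_p]$ lies in the union of the faces of dimension at most $p-1$, which admits the required covering. $\square$

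We call *modulus* a continuous non-decreasing function $\omega:\mathbb{R}_+\to\mathbb{R}_+$ vanishing only at $0$. The outer unit normal of a smooth body $K$ is denoted by $\nu_K$.

**Proposition 12** *(i) A typical convex body is smooth, strictly convex and finely $2^{-k}$-separated for all $k\in\mathbb N$.*

*(ii) Let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$. There is a smooth strictly convex body $K$ which is $2^{-k}$-separated for all $k\in\mathbb N$ and satisfies*
$$\Lambda(K):=\sup_{x,y\in\operatorname{bd}K,\ x\ne y}\frac{\|\nu_K(x)-\nu_K(y)\|}{\omega(\|x-y\|)}<\infty.$$

**Proof:** (i) By Lemma 11, the finely $2^{-k}$-separated bodies form a dense open set for each $k$.

(ii) Fix a finite $\Lambda_0>\Lambda(\mathbb B)$. Let $\mathcal D$ consist of the bodies $K=M+\rho\mathbb B$ such that $M$ is smooth and strictly convex, $\rho>0$ and $\Lambda(K)<\Lambda_0$. It contains $\mathbb B$. Let $\mathcal X$ be its closure in $\mathcal K$.

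Suppose that $K_m\to K$ and that $u$ is a unit normal to $K$ at $x$. Projecting $x+u$ on $K_m$, we see that $(x,u)$ is a limit of such pairs for the $K_m$. Hence any two such pairs for a body $K\in\mathcal X$ satisfy $\|u-u'\|\le\Lambda_0\,\omega(\|x-x'\|)$. In particular, $K$ is smooth and $\Lambda(K)\le\Lambda_0$.

The strictly convex bodies form a $G_\delta$ set containing $\mathcal D$. By Baire's theorem in $\mathcal X$, it is enough to approximate any $K=M+\rho\mathbb B\in\mathcal D$ by $\delta$-separated members of $\mathcal D$, for each $\delta>0$.

Fix a ball containing $K$ in its interior. Take $\tau\in\,]0,\rho[$ such that, for bodies in this ball, the masses in (b) are less than $\delta/2$. By (i), there are smooth, strictly convex, $(\delta/2)$-separated bodies $M_m\to M+(\rho-\tau)\mathbb B$. Then $K_m:=M_m+\tau\mathbb B\to K$, and $K_m$ is $\delta$-separated for large $m$.

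It remains to bound $\Lambda(K_m)$. Let $u$ and $v$ be the unit normals to $K_m$ at $x$ and $y$. They are normals to $M_m$ at $x-\tau u$ and $y-\tau v$, so that $(x-y)^\top(u-v)\ge\tau\|u-v\|^2$. Thus $\nu_{K_m}$ is $(1/\tau)$-Lipschitz. Choose $\Lambda_1\in\,]\Lambda(K),\Lambda_0[$, and choose $r_0>0$ with $r/\tau\le\Lambda_1\omega(r)$ for $r\le r_0$. If $\Lambda(K_m)>\Lambda_1$ for infinitely many $m$, this is witnessed by pairs of points at distance at least $r_0$. A convergent subsequence then gives $\Lambda(K)\ge\Lambda_1$, which is false. So $K_m\in\mathcal D$ for large $m$. $\square$

We can now prove the main result.

**Theorem 13** *Let $X\subset\mathbb{R}^n$, $n\ge2$, be a body as in part (i) or part (ii) of Proposition 12, and let $I\subset\{1,\dots,n\}$. There is a linear system with continuous coefficients on $[0,1]$, with solution set $X$ and closed active cones, such that the following statements hold for $h=0$, for every $p=2,\dots,n$ and for every $C\in\mathbb{R}^{p\times n}$ of rank $p$:*

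*(i) $0<\mathcal H^{p-1}(Y(C))<\infty$.*

*(ii) If $p\in I$, then $\mathcal H^{p-1}(Y_0(C))=0$. If $p\notin I$, then $\mathcal H^{p-1}(Y(C)\setminus Y_0(C))=0$.*

*(iii) For almost every $\lambda\in\Delta_p$, the minimizer of $\lambda^\top f$ on $X$ satisfies (KKT) if $1\in I$, and violates it if $1\notin I$.*

*The alternative in (iii) also holds for the minimizer of almost every scalar linear objective. In particular, for $p=1,\dots,n$,* EKTCQ$_p$ *holds if and only if $p\in I$.*

**Proof:** Let $O_1^k,\dots,O_n^k$ be the sets of Definition 10 for $X$ and $\delta=2^{-k}$. Put

$$Z_p:=\bigcup_{m\ge1}\ \bigcap_{k\ge m}\operatorname{cl}O_p^k,\qquad p=1,\dots,n.$$

These sets are pairwise disjoint countable unions of compact sets. By the Borel-Cantelli lemma,

$$\mu_p(X,L,\mathbb S\setminus Z_p)=0\quad\text{for all }p\text{ and all }L\in\mathcal G_p. \tag{8}$$

Apply Lemma 9 with $Z:=\bigcup_{p\in I}Z_p$. Since $X$ is smooth and strictly convex, $\nu_X:\operatorname{bd}X\to\mathbb S$ is a homeomorphism. At a boundary point $x$, the cone $A(x)$ is the ray $N(x)$ if $\nu_X(x)\in Z$, and it is $\{0_n\}$ otherwise. So all the active cones are closed.

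Let $C$ have rank $p\ge2$, let $L$ be its row space, and let

$$V:=\left\{-C^\top\lambda/\|C^\top\lambda\|:\lambda\in\Delta_p\right\}\subset\mathbb S\cap L.$$

By (2), $X_{wE}=X[V]$, and a point $x\in X_{wE}$ satisfies (KKT) if and only if $\nu_X(x)\in Z$. Moreover, $f$ is the projection on $L$ followed by a linear isomorphism of $L$ onto $\mathbb{R}^p$.

(i) The set $V$ has interior points in $\mathbb S\cap L$, and $X|L$ is smooth. Hence $X[V]\,|\,L$ contains a non-empty open subset of the relative boundary of $X|L$. That boundary has finite area.

(ii) By (8), $f(X[V\setminus Z_p])$ is $\mathcal H^{p-1}$-null. If $p\in I$, then $Z_p\subset Z$, so this null set contains $Y_0(C)$. If $p\notin I$, then $Z_p\cap Z=\emptyset$, so it contains $Y(C)\setminus Y_0(C)$.

(iii) By (8), $Z_1$ has full length in every great circle. The map $\lambda\mapsto-C^\top\lambda/\|C^\top\lambda\|$ sends each segment of $\Delta_p$ diffeomorphically onto an arc of a great circle. By Fubini's theorem, it sends almost every $\lambda$ into $Z_1$. Now $Z_1\subset Z$ if $1\in I$, and $Z_1\cap Z=\emptyset$ otherwise.

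The same argument applies to $c\mapsto-c/\|c\|$ along the lines which avoid the origin, and this settles the scalar case. The last assertion follows from Theorem 8. $\square$

For $\omega(r)=r\log(e+1/r)$, the boundary of $X$ in Theorem 13 is of class $C^{1,\alpha}$ for all $\alpha<1$. The assumption $\omega(r)/r\to\infty$ cannot be relaxed to allow $\omega(r)=r$. Indeed, by Proposition 7(i), a $C^{1,1}$ boundary forces $I$ to be an initial segment of $\{1,\dots,n\}$.

For typical feasible sets, all the problems with $p$ independent linear objectives depend, up to null parts of their frontiers, on one set of boundary points of the least possible dimension.

**Corollary 14** *Let $X$ be a typical convex body, $h=0$ and $2\le p\le n$. There are continuous linear systems $\sigma'$ and $\sigma''$ on $[0,1]$, both with solution set $X$, such that:*

*(i) The boundary points where $\sigma'$ satisfies EKTCQ form a set of Hausdorff dimension $p-1$, and $\mathcal H^{p-1}(Y_0(C))=0$ for every $C\in\mathbb{R}^{p\times n}$ of rank $p$.*

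*(ii) The points where $\sigma''$ violates LFMCQ form a set of Hausdorff dimension $p-1$, and $\mathcal H^{p-1}(Y(C)\setminus Y_0(C))=0$ for every $C\in\mathbb{R}^{p\times n}$ of rank $p$.*

*In neither statement can a system with solution set $X$ achieve a smaller dimension.*

**Proof:** Use in the previous proof the sets $O_p^k$ of a fine separation, and let

$$V_p:=\bigcap_{m\ge1}\ \bigcup_{k\ge m}\operatorname{cl}O_p^k .$$

Given $s>p-1$, for all large $k$ the set $X[\operatorname{cl}O_p^k]$ is covered by balls with $\sum_ir_i^s<2^{-k}$. Hence $\mathcal H^s(X[V_p])=0$, and $X[V_p]$ has dimension at most $p-1$.

For $\sigma'$, take the system of Theorem 13 with $I=\{p\}$. On the boundary it satisfies EKTCQ exactly on $X[Z_p]\subset X[V_p]$.

For $\sigma''$, apply Lemma 9 to
$$Z:=\bigcup_{m\ge1}\ \bigcap_{k\ge m}(\mathbb S\setminus O_p^k).$$
LFMCQ fails exactly on $X[\mathbb S\setminus Z]\subset X[V_p]$. Since $\mu_p(X,L,Z)=0$ for all $L\in\mathcal G_p$, we conclude as in Theorem 13(ii).

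For the lower bounds, consider any system with solution set $X$ and any $C$ of rank $p$. The set $Y_0(C)$ lies in the image under $f$ of the points where LFMCQ fails. At a KKT point one has $A(x)\ne\{0_n\}$, so $A(x)=N(x)$ by smoothness. Hence $Y(C)\setminus Y_0(C)$ lies in the image of the boundary points where EKTCQ holds. As $f$ is Lipschitz and $\mathcal H^{p-1}(Y(C))>0$, the relevant set has positive $\mathcal H^{p-1}$-measure in each case. $\square$

We finish with the robust counterparts.

**Example 15** Let $n\ge3$. Take the system of Theorem 13 for $I=\{1,\dots,n-1\}$, translated so that $0_n$ is an interior point of $X$, and let $2\le p\le n-1$. For every nominal matrix $C$ of rank $p$, (KKT) holds at almost every point of the frontier.

Now let each cost vector range over the ball $c_i+\varepsilon\mathbb B$, so that the robust objectives are $c_i^\top x+\varepsilon\|x\|$. Since EKTCQ$_n$ fails, Proposition 7(ii) shows that EKTCQ$_p$ fails relative to $\varepsilon\|\cdot\|$. By Theorem 8, for every $\varepsilon>0$ there is a set of matrices $C$ of positive measure for which (KKT) fails on a part of the robust frontier of positive $\mathcal H^{p-1}$-measure.
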